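# MINIMAXITY OF HIERARCHICAL BAYES ESTIMATORS OF A NORMAL MEAN: A PROOF WITHOUT INTEGRATION BY PARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berger and Robert (1990) studied estimation of a normal mean with known covariance matrix $\Sigma$, under a first stage prior $\mathcal N_p(\mu,\xi C-\Sigma)$ and the quadratic loss with matrix $\Sigma^{-1}C\Sigma^{-1}$. They showed that a nondecreasing second stage density for $\xi$ makes the marginal density, when finite, superharmonic in the metric of $C$. Under regularity conditions, the posterior mean is then minimax for every prior on $\mu$.

We derive both conclusions from one observation: adding normal noise to the data moves the density of $\xi$ to the right, and so lowers it. Superharmonicity is then the second derivative test at a maximum, and minimaxity follows from a symmetry and Fatou's lemma. The method comes from work on Hardy inequalities. It uses no integration by parts and no unbiased estimator of risk, and the only regularity it needs is a finite, nonzero marginal.

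*Key Words and Phrases:* Hierarchical Bayes estimation; Minimaxity; Superharmonic marginal; Hardy inequality.

*Short Title:* Hierarchical Bayes Minimaxity

*AMS Subject Classification:* Primary 62C20; secondary 62F15, 62J07.

## 1. INTRODUCTION

Let
$$X\sim\mathcal N_p(\theta,\Sigma),$$
with $\Sigma$ known and positive definite, and let $\theta$ be estimated under the loss
$$L(\theta,\delta)=(\delta-\theta)^tQ(\delta-\theta). \tag{1.1}$$
Write $R(\theta,\delta)=E_\theta L(\theta,\delta(X))$. The estimator $X$ has constant risk $\operatorname{tr}(Q\Sigma)$. This is the minimax risk, since the Bayes risks $\operatorname{tr}\{Q(\Sigma^{-1}+n^{-1}I_p)^{-1}\}$ of the $\mathcal N_p(0,nI_p)$ priors converge to it.

A hierarchical prior shrinks $X$ toward a location $\mu$ about which the statistician may have real opinions. One would like to use those opinions without giving up minimaxity.

**Example 1.** Let $\Sigma=\sigma^2I_p$ with $p\ge3$, and use sum of squares loss. Model the $\theta_i$ as i.i.d. $\mathcal N(\beta,\sigma_\pi^2)$, with a constant density for $\sigma_\pi^2$. Give $\beta$, independently, any proper prior. This prior may be multimodal, or centered far from the truth. The posterior mean of $\theta$ is minimax nonetheless. □

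The general result is Theorem 4.2 of Berger and Robert (1990), combined with their Proposition 4.1. (We cite the numbering of the technical report.) Their proof of the theorem writes the Laplacian of the marginal density as an explicit integral, and finds its sign by integrating by parts in the scale hyperparameter. Minimaxity then requires a second integration by parts, in $x$, which produces the unbiased estimator of risk of Stein (1981) and is carried out under three integrability and growth assumptions.

Neither integration by parts is needed. Section 2 describes the model. Section 3 obtains an averaging inequality for the marginal by a change of variable, and reads off superharmonicity. Section 4 deduces minimaxity directly from the same inequality, and compares the two proofs.

The superharmonic criterion is due to Stein (1981), and its use for mixtures over shrinkage targets to Zheng (1982) and George (1986), among others. Later work on minimax scale mixtures includes Fourdrinier, Strawderman and Wells (1998) and Bhagwat, Strawderman and George (2026). It covers priors not treated here, and rests on the unbiased estimator of risk. George, Liang and Xu (2006) use the heat equation for the marginal, together with Stein's identity.

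The closest work in method is Bogdan, Dyda and Kim (2016), on Hardy inequalities for symmetric semigroups; see also Fitzsimmons (2000). Our Lemma 3.1 is the normal case of the computation in their Section 2. Our Proposition 4.1 adapts the symmetrization and Fatou argument of their Theorem 2. What we add is the statistical use of these ideas: for the square root of the sampling density, the two sides of the Hardy inequality become a risk and the minimax risk. We know of no earlier proof of the Berger–Robert theorem along these lines. Both steps are proved in full below.

## 2. THE HIERARCHICAL BAYES ESTIMATOR

### 2.1 THE PRIOR AND THE LOSS

Fix a positive definite matrix $C$, and let $\lambda_0>0$ be the largest characteristic root of $C^{-1}\Sigma$. The two stages of the prior are
$$\theta\mid\mu,\xi\ \sim\ \mathcal N_p(\mu,\xi C-\Sigma),\qquad (\mu,\xi)\ \sim\ g(\xi|\mu)\,d\xi\,G(d\mu),\qquad \xi>\lambda_0. \tag{2.1}$$
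Here $G$ is any $\sigma$-finite measure on $\mathbb R^p$. It may be improper, or concentrated on a subspace or a point. The function $g\ge0$ is jointly measurable, and we set $g(\xi|\mu)=0$ for all real $\xi\le\lambda_0$. (Berger and Robert write $\pi_2^1$ and $\pi_2^2$ for $G$ and $g$.) The hypothesis of their theorem is that
$$g(\xi|\mu)\ \text{is nondecreasing in }\xi,\ \text{for each }\mu. \tag{2.2}$$
As in their theorem, the loss matrix is
$$Q=\Sigma^{-1}C\Sigma^{-1},\qquad\text{so that}\qquad \Sigma Q\Sigma=C,\quad \operatorname{tr}(Q\Sigma)=\operatorname{tr}(C\Sigma^{-1}). \tag{2.3}$$

Let $\varphi_\xi$ be the $\mathcal N_p(0,\xi C)$ density. Given $(\mu,\xi)$, the distribution of $X$ is $\mathcal N_p(\mu,\xi C)$. The conditional and overall marginal densities are therefore
$$m(x|\mu)=\int_0^\infty\varphi_\xi(x-\mu)\,g(\xi|\mu)\,d\xi,\qquad m(x)=\int m(x|\mu)\,G(d\mu). \tag{2.4}$$

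### 2.2 THE POSTERIOR MEAN

We use one standard fact: a Laplace transform $\int e^{u^t\theta}\nu(d\theta)$ that is finite for all $u\in\mathbb R^p$ is smooth, and may be differentiated under the integral sign (Brown, 1986, Chapter 2).

Let $\pi$ be the prior for $\theta$ defined by (2.1), let $f(x|\theta)$ be the sampling density, and suppose that $0<m(x)<\infty$ for all $x$. Taking $u=\Sigma^{-1}x$ and $\nu(d\theta)=e^{-\theta^t\Sigma^{-1}\theta/2}\pi(d\theta)$ shows that $m$ is smooth, with
$$\nabla m(x)=\int\Sigma^{-1}(\theta-x)f(x|\theta)\,\pi(d\theta).$$
So the posterior mean exists and has the familiar form (Brown, 1971)
$$\delta^{HB}(x)=x+\Sigma\nabla\log m(x). \tag{2.5}$$

## 3. SUPERHARMONICITY OF THE MARGINAL

From now on, $Z\sim\mathcal N_p(0,C)$ is independent of $X$.

**LEMMA 3.1.** *Under (2.2), for all $x$, $\mu$ and real $\varepsilon$,*
$$E\,m(x+\varepsilon Z|\mu)\le m(x|\mu)\qquad\text{and}\qquad E\,m(x+\varepsilon Z)\le m(x). \tag{3.1}$$

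*Proof.* Variances add, so $E\varphi_\xi(x+\varepsilon Z)=\varphi_{\xi+\varepsilon^2}(x)$. By Tonelli's theorem and a shift of $\xi$,
$$E\,m(x+\varepsilon Z|\mu)=\int_0^\infty\varphi_\xi(x-\mu)\,g(\xi-\varepsilon^2|\mu)\,d\xi\ \le\ m(x|\mu). \tag{3.2}$$
Integrating against $G$ gives the second inequality. □

The next statement is Theorem 4.2 of Berger and Robert. Since $\Sigma Q\Sigma=C$, the inequality (3.3) is exactly their condition (4.3).

**THEOREM 3.2.** *Assume (2.2). For every $\mu$ such that $m(\cdot|\mu)$ is finite,*
$$\sum_{i,j}C_{ij}\,\frac{\partial^2}{\partial x_i\partial x_j}\,m(x|\mu)\le0\qquad\text{for all }x. \tag{3.3}$$

*Proof.* By Lemma 3.1, the function $\varepsilon\mapsto E\,m(x+\varepsilon Z|\mu)$ has a maximum at $\varepsilon=0$. Its second derivative there is therefore nonpositive. Since $EZ_iZ_j=C_{ij}$, that derivative is the left side of (3.3).

To justify differentiating under the integrals, note that $\varphi_\xi(x)=\xi^{-p/2}\varphi_1(x/\sqrt\xi)$. For $\xi>\lambda_0$, the first and second derivatives of $\varphi_\xi$ are thus bounded by a fixed multiple of $\varphi_\xi(0)$. Also $\int\varphi_\xi(0)g(\xi|\mu)\,d\xi=m(\mu|\mu)<\infty$. Hence $m(\cdot|\mu)$ has bounded continuous first and second derivatives, and this suffices because $E|Z|^2<\infty$. □

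## 4. MINIMAXITY OF $\delta^{HB}$

### 4.1 A SUFFICIENT CONDITION

The averaging inequality controls the risk by itself, so Theorem 3.2 will not be needed.

**PROPOSITION 4.1.** *Let $Q$ be given by (2.3). Let $h$ be a positive differentiable function on $\mathbb R^p$ with $E\,h(x+\varepsilon Z)\le h(x)$ for all $x$ and all $\varepsilon>0$. Then the estimator $\delta^h(x)=x+2\Sigma\nabla\log h(x)$ satisfies $R(\theta,\delta^h)\le\operatorname{tr}(Q\Sigma)$ for all $\theta$.*

*Proof.* Fix $\theta$ and write $f=f(\cdot|\theta)$. Put $Y=X+\varepsilon Z$ and
$$A=\frac{h(Y)}{h(X)},\qquad B=\frac{f(Y)}{f(X)}\,\frac{h(X)}{h(Y)}.$$
Conditioning on $X$ gives $EA\le1$. The pair $(X,Y)$ has density $f(x)\varphi_{\varepsilon^2}(y-x)$, and $\varphi_{\varepsilon^2}$ is even. Interchanging $x$ and $y$ therefore gives
$$EB=\iint f(y)\,\varphi_{\varepsilon^2}(y-x)\,\frac{h(x)}{h(y)}\,dx\,dy=EA\le1.$$
The product $AB=f(Y)/f(X)$ does not involve $h$. From $\sqrt{f(x)f(x+z)}=f(x+z/2)\,e^{-z^t\Sigma^{-1}z/8}$ we get
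$$E\sqrt{AB}=E\,e^{-\varepsilon^2Z^t\Sigma^{-1}Z/8}\ \ge\ 1-\frac{\varepsilon^2}{8}\operatorname{tr}(Q\Sigma).$$
Expanding the square now yields
$$E\left[\frac{2(\sqrt A-\sqrt B)}{\varepsilon}\right]^2\le\operatorname{tr}(Q\Sigma). \tag{4.1}$$

At $\varepsilon=0$ we have $A=B=1$. So, as $\varepsilon\to0$, the bracket converges pointwise to
$$Z^t\{2\nabla\log h(X)-\nabla\log f(X)\}=Z^t\Sigma^{-1}\{\delta^h(X)-\theta\}.$$
Because $Q=\Sigma^{-1}C\Sigma^{-1}$, the mean square of this limit is $R(\theta,\delta^h)$. Fatou's lemma, applied to (4.1), completes the proof. □

### 4.2 APPLICATION TO THE HIERARCHICAL PRIOR

**THEOREM 4.2.** *Assume (2.1)–(2.3), and let $G$ be any $\sigma$-finite measure for which $0<m(x)<\infty$ for all $x$. Then $\delta^{HB}$ is minimax. Moreover, for all $\theta$,*
$$R(\theta,\delta^{HB})+E_\theta\big[(\delta^{HB}(X)-X)^tQ(\delta^{HB}(X)-X)\big]\le\operatorname{tr}(Q\Sigma). \tag{4.2}$$

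*Proof.* By Lemma 3.1, Proposition 4.1 applies to $h=m$. By (2.5), $\delta^{HB}$ is the midpoint of $X$ and $\delta^m$. The parallelogram law shows that the left side of (4.2) equals
$$\tfrac12R(\theta,X)+\tfrac12R(\theta,\delta^m),$$
and both risks are at most $\operatorname{tr}(Q\Sigma)$. □

**Example 1 (continued).** Take $C=\Sigma$, $\xi=1+\sigma_\pi^2/\sigma^2$ and $\mu=(\beta,\dots,\beta)^t$. Then $Q=\sigma^{-2}I_p$, and $g$ is the indicator of $(1,\infty)$, which is nondecreasing. Since $G$ is proper and $p\ge3$,
$$0<m(x)\le\varphi_1(0)\int_1^\infty\xi^{-p/2}\,d\xi<\infty.$$
Theorem 4.2 applies, and nothing further about the prior of $\beta$ has to be checked. □

### 4.3 DISCUSSION

Three features distinguish this proof from the original one.

(i) The density $g$ is never differentiated, and there are no boundary terms. Formula (4.5) of Berger and Robert uses the almost everywhere derivative of $g$, and as an identity it requires $g$ to be absolutely continuous on its support. Their conclusion holds for general monotone $g$, but their route then calls for a Stieltjes integral. The shift in (3.2) treats all monotone $g$ alike.

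(ii) The prior on $\mu$ enters the argument only when an inequality between nonnegative functions is integrated. No Laplacian has to be passed through the integral over $\mu$.

(iii) Their Proposition 4.1 assumes that $|\nabla\log m|^2$ and the entries of the Hessian of $m$, divided by $m$, have finite expectations. It also imposes a growth condition on $\nabla\log m$. Theorem 4.2 above assumes none of these. Minimaxity needs only an inequality, and Fatou's lemma supplies it in the required direction.

The bound (4.2) also gives strict improvement on $X$. For fixed $\xi$, we have $g(\xi-\varepsilon^2|\mu)=0$ once $\varepsilon$ is large. By (3.2) and dominated convergence, $E\,m(x+\varepsilon Z)\to0$ as $\varepsilon\to\infty$, so the positive function $m$ is not constant. Hence $\delta^{HB}(x)\ne x$ on a nonempty open set. Under the assumptions of Theorem 4.2, it follows that $R(\theta,\delta^{HB})<\operatorname{tr}(Q\Sigma)$ at every $\theta$.

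The restriction (2.3) on the loss remains, as in the original theorem. Its role is visible in the proof: the covariance $C$ of the noise that shifts $\xi$ is also the matrix that determines the loss in the limit of (4.1).
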